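\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathbf{M}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof for Lifelong Matrix Completion with Sparsity-Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank matrix can be recovered exactly from a small number of adaptively chosen entries.
Ramazanli bounded the observation complexity of the single-phase algorithm EREI by the minimum of two expressions in the sparsity-numbers of the column and row spaces.
His proof treats the two expressions separately, and both parts rely on the analysis of an earlier multi-phase algorithm.
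In this paper, we give one short, self-contained argument for the whole theorem.
A failed run must miss many columns while selecting few, and one application of Markov's inequality shows that this is unlikely.
The argument gives a single bound which is never larger than either expression.
\end{abstract}

\section{Introduction}

Matrix completion asks us to reconstruct an $m\times n$ matrix of rank $r$ from some of its entries.
The classical results concern passive sampling, where all entries are drawn in advance.
There, nuclear norm minimization succeeds with $(m+n)r$ observations, up to logarithmic factors, provided that the singular vectors are sufficiently incoherent \cite{CT,Gross,Recht}.

Adaptive sampling removes the assumption on the row space.
For a column space of coherence $\mu_0$ and failure probability $\epsilon$, Krishnamurthy and Singh showed that it suffices to observe $r$ columns fully and to sample $\mathcal{O}(\mu_0r^{3/2}\log\frac r\epsilon)$ entries of each other column \cite{KS13}.
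They later lowered this number to $\mathcal{O}(\mu_0r\log^2\frac r\epsilon)$ \cite{KS14}, and Balcan and Zhang reached $\mathcal{O}(\mu_0r\log\frac r\epsilon)$ \cite{BZ}.

Ramazanli and P\'oczos \cite{RP} replaced coherence by the sparsity-number, and gave multi-phase algorithms which need fewer observations when the row space has no sparse vector.
Ramazanli \cite[Theorem~2]{R} then obtained the same complexity for $\mathbf{EREI}$, which finds the column space in one pass.
His bound is a minimum of two terms, and his proof, the only one we know of, has a part for each.
The first part is a union bound over the lexicographically first column basis.
The second counts individual sampled entries and compares them with a Bernoulli process.
Together they import three results from \cite{RP}: a detection estimate, a tail estimate for that process, and a lemma on the number of columns outside a subspace.

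In this paper, we make each column a single trial and examine a fixed number of trials.
One inequality, \eqref{eq:markov} below, then gives both terms.
It replaces the case distinction, the choice of a basis, the comparison process and its tail estimate.
The linear algebra that remains takes two paragraphs, and we prove it in full.

Several ingredients are not ours.
The notion of an active column, the count of fully observed entries, and the fact that a failed run leaves many columns outside the recovered space come from \cite{RP,R}.
The residual we use is that of Gaussian elimination, and applying Markov's inequality to an exponential is the method of Bernstein and Chernoff \cite{Chernoff}.
What we add is the reduction to one inequality, the sharper sample size it yields, and a treatment of rounding, which \cite{R} leaves unspecified.

\section{Preliminaries}

We first fix notation, and then recall the two families of algorithms that $\mathbf{EREI}$ combines.

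The target $\M$ is a fixed real $m\times n$ matrix of rank $r\ge1$, with column space $\UU$ and row space $\VV$.
For $R\subseteq[m]$ and $C\subseteq[n]$, we write $\M_{R:C}$ for the submatrix with rows $R$ and columns $C$.
An omitted set means all indices, so $\M_{:j}$ is column $j$.
The restriction of a vector $x$ to the coordinates in $\Omega$ is $x_\Omega$.
Logarithms are natural, and $0<\epsilon<1$.

\begin{definition}
With $\mathcal{P}_\UU$ the orthogonal projection onto $\UU$, the coherence of $\UU$ is
$\mu_0=\frac mr\max_{i}\|\mathcal{P}_\UU e_i\|_2^2$.
\end{definition}

\begin{definition}[\cite{RP}]
The nonsparsity-number $\psi(\mathbb{W})$ of a nonzero subspace $\mathbb{W}\subseteq\mathbb{R}^N$ is the least number of nonzero coordinates of a nonzero vector in $\mathbb{W}$.
Its sparsity-number is $N-\psi(\mathbb{W})$.
\end{definition}

We abbreviate $k=\psi(\UU)$ and $t=\psi(\VV)$.

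\subsection{Single Phase Matrix Completion}

The algorithms of \cite{KS13,KS14,BZ} visit the columns once and maintain the span of those observed fully.
They sample $d$ entries of each arriving column, and observe the rest of it only if no vector in the current span matches the sample.
Their choice of $d$ does not depend on the row space.

\subsection{Multi Phase Matrix Completion}

The algorithm $\mathbf{ERR}$ of \cite{RP} sweeps the columns repeatedly, sampling one entry at each visit.
When that entry enlarges the current nonsingular submatrix, its row and column are observed fully.
The guarantee is expressed through
\begin{equation}\label{eq:d0}
d_0=\min\Big(\frac{2m}{k}\log\frac r\epsilon,\ \ \frac{2m}{kt}\Big(r+2+\log\frac1\epsilon\Big)\Big).
\end{equation}
We state it for comparison only.

\begin{theorem}[\cite{RP}]
Given $r$, with probability at least $1-\epsilon$ the algorithm $\mathbf{ERR}$ recovers $\M$ from at most $(m+n-r)r+nd_0$ entries.
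\end{theorem}

\section{Main Results}

We now recall $\mathbf{EREI}$, leaving the sample size $d$ as a parameter; the choice in \cite{R} is $d=d_0$.
Let $S$ denote the span of the selected columns $\M_{:C}$, so that initially $S=\{0\}$.
The original description stores an orthonormal basis of $S$ in place of $\M_{:C}$, which changes neither the test nor the output.

\begin{algorithm}[ht]
\caption*{\textbf{EREI:} the algorithm of \cite{R}, with sample size $d$.}
\textbf{Input:} $d$\\
\textbf{Initialize:} $R=\emptyset$, $C=\emptyset$
\begin{algorithmic}[1]
\FOR{$j=1,\dots,n$}
\STATE Draw a fresh uniform subset $\Delta\subseteq[m]\setminus R$ of size $d$ (all of $[m]\setminus R$ if fewer rows remain)
\STATE Observe $\M_{:j}$ on $R\cup\Delta$
\IF{no vector of $S$ agrees with $\M_{:j}$ on $R\cup\Delta$}
\STATE Observe all of $\M_{:j}$
\STATE Pick $a\in\Delta$, say the smallest, such that $\M_{R\cup\{a\}:C\cup\{j\}}$ is invertible; add $a$ to $R$ and $j$ to $C$
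\ENDIF
\ENDFOR
\STATE Observe all of $\M_{R:}$
\end{algorithmic}
\textbf{Output:} $\widehat{\M}=\M_{:C}\,\M_{R:C}^{-1}\,\M_{R:}$
\end{algorithm}

If $d$ is not an integer, ``size $d$'' needs an interpretation.
We take the list of $n$ numbers from $\{\lfloor d\rfloor,\lceil d\rceil\}$ with sum $\lceil nd\rceil$, put it in a uniformly random order $D_1,\dots,D_n$, and use size $D_j$ in column $j$.
A reader who is content to round $d$ up, in both the algorithm and the bound, can skip Section~\ref{sec:frac}.

To illustrate the algorithm, take $d=1$, the samples $\Delta=\{3\},\{2\},\{1\},\{1\}$, and the rank-two matrix
\[
\M=\begin{bmatrix}
1&0&\boxed{0}&\boxed{1}\\
1&\boxed{1}&2&2\\
\boxed{0}&1&2&1
\end{bmatrix}.
\]
Column 1 is outside $S$, but its sample does not reveal this.
Column 2 is selected, column 3 then lies in $S$, and column 4 is selected.
Now $S=\UU$, so column 1 is recovered in the end from the rows $R=\{1,2\}$.

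\begin{theorem}\label{thm:main}
Let $\M$ be an $m\times n$ matrix of rank $r$, with $k=\psi(\UU)$ and $t=\psi(\VV)$. For every
\begin{equation}\label{eq:dstar}
d\ \ge\ d_*:=\frac{2m}{k}\Big(\log\Big(1+\frac{r-1}{t}\Big)+\frac1t\log\frac1\epsilon\Big),
\end{equation}
$\mathbf{EREI}$ observes at most $(m+n-r)r+nd$ entries, and outputs $\M$ with probability at least $1-\epsilon$.
In particular this holds for $d=d_0$, where the number of observations is at most
\[
(m+n-r)r+\min\Big(\frac{2mn}{\psi(\UU)}\log\frac r\epsilon,\ \ \frac{2mn}{\psi(\UU)\psi(\VV)}\Big(r+2+\log\frac1\epsilon\Big)\Big).
\]
\end{theorem}

The last assertion is the main theorem of \cite{R}.
It follows from the first because $d_*\le d_0$: use $t\ge1$ for the first term of \eqref{eq:d0}, and $\log(1+z)\le z$ for the second.

\subsection{Proof for Integer $d$}\label{sec:int}

Call a column \emph{active} if it is outside $S$ when it arrives, and \emph{missed} if it is active but not selected. Put
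\[
s=e^{-kd/(2m)},\qquad \ell=r+t-1 .
\]

\paragraph{Step 1: given the past, an active column is missed with probability at most $s^2$.}
Suppose that $\M_{R:C}$ is invertible when column $j$ arrives, as the empty matrix is at the start.
Then exactly one vector of $S$ agrees with $\M_{:j}$ on $R$.
Subtract it from $\M_{:j}$ to get a residual $x\in\UU$ with $x_R=0$.
The column is selected if and only if $x_\Delta\ne0$.
The same subtraction shows that $\det\M_{R\cup\{a\}:C\cup\{j\}}=\pm x_a\det\M_{R:C}$, so the row $a$ can be picked and $\M_{R:C}$ stays invertible.
If the column is active, then $x\neq0$, so $x$ has at least $k$ nonzero coordinates, all outside $R$.
Drawing $\Delta$ one element at a time, we avoid them all with probability at most $(1-k/m)^d\le s^2$.

\paragraph{Step 2: a failed run misses at least $t$ of its first $\ell$ active columns.}
Consider the final $S$.
Each column of $\widehat\M$ is the unique vector of $S$ that agrees on $R$ with that column of $\M$.
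Hence $\widehat\M\ne\M$ forces $S\neq\UU$, and at most $r-1$ columns were selected.
Take a nonzero $y\in\UU$ orthogonal to $S$.
Then $y^\top\M$ is a nonzero vector of $\VV$, so $y^\top\M_{:j}\ne0$ for at least $t$ columns.
These lie outside the final $S$, so they were all missed.
The $t$-th missed column is preceded by $t-1$ missed and at most $r-1$ selected columns, so it is among the first $\ell$ active ones.

\paragraph{Step 3: Markov's inequality.}
Let $X_i=1$ if the $i$-th active column exists and is missed, and $X_i=0$ otherwise. Let $X=X_1+\dots+X_\ell$.
Whether a column is active is decided before its sample is drawn, so Step 1 gives
$\E[(1+1/s)^{X_i}\mid X_1,\dots,X_{i-1}]\le1+s^2/s$.
Therefore
\begin{equation}\label{eq:moment}
\E\,(1+1/s)^X\le(1+s)^\ell ,
\end{equation}
and by Step 2,
\begin{equation}\label{eq:markov}
P(\widehat\M\ne\M)\ \le\ P(X\ge t)\ \le\ \frac{(1+s)^\ell}{(1+1/s)^t}\ =\ (1+s)^{r-1}s^t .
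\end{equation}
Condition \eqref{eq:dstar} says exactly that $s\le\epsilon^{1/t}\,t/\ell$. Using $1+z\le e^z$ on each factor, we get
\[
(1+s)^{r-1}s^t\ \le\ \epsilon\,\Big(1+\frac t\ell\Big)^{r-1}\Big(1-\frac{r-1}{\ell}\Big)^{t}\ \le\ \epsilon .
\]

Finally, the selected rows and columns, at most $r$ of each, contain at most $(m+n-r)r$ entries.
Every other observed entry is one of the at most $nd$ samples. \qed

\subsection{Proof for Non-integer $d$}\label{sec:frac}

Only \eqref{eq:moment} and the final count need to be checked again.

The sample of an inactive column has no effect on $R$ and $C$.
So, given the sizes and samples used at the earlier active columns, the next active column is determined, and its size is a uniform draw from the list with those sizes removed.
The law of $X$ is therefore unchanged if we assign $D_i$ to the $i$-th \emph{active} column instead.
Here $\ell\le n$, because the $r$-dimensional space $\VV$ contains a nonzero vector vanishing on the first $r-1$ coordinates.

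Put $\rho=1-k/m$, with $0^0=1$. Conditioning on $D_1,\dots,D_n$ and arguing as in Steps 1 and 3, we obtain
\[
\E\,(1+1/s)^X\ \le\ \E\prod_{i=1}^{\ell}\big(1+\rho^{D_i}/s\big)\ \le\ \big(1+\E[\rho^{D_1}]/s\big)^{\ell}.
\]
The second step is Maclaurin's inequality \cite[Theorem~52]{HLP}: for $n$ nonnegative numbers, the average of the products of $\ell$ of them with distinct indices is at most the $\ell$-th power of their mean.
(This use of it is a case of Hoeffding's comparison of sampling without and with replacement \cite{Hoeffding}.)
Let $\theta=P(D_1=\lceil d\rceil)$. Then $\lfloor d\rfloor+\theta=\lceil nd\rceil/n\ge d$, so
\[
\E[\rho^{D_1}]=\rho^{\lfloor d\rfloor}(1-\theta k/m)\le e^{-kd/m}=s^2,
\]
which proves \eqref{eq:moment}.

There are at most $\lceil nd\rceil<nd+1$ samples, so it remains to save one entry in the count.
If some column is selected, one of the samples lies in it and was counted twice.
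If none is, the term $(m+n-r)r\ge1$ is unused. \qed

\paragraph{Remark.}
Rounding all sizes in the same direction cannot give the bound as stated.
Let $m\ge2$, and let $\M$ consist of $n/2$ zero columns followed by $n/2$ all-ones columns.
Then $nd_0\le4(3+\log\frac1\epsilon)$, so $d_0<1$ for large $n$.
Rounding down observes nothing.
Rounding up places about $(1-\frac1m)\frac n2$ samples of the zero columns outside the selected row, far more than $nd_0$.

\medskip
The threshold $d_*$ can be smaller than $d_0$ by an unbounded factor.
For fixed $\epsilon$ and $t=\lceil r/\log r\rceil$, it has order $\frac mk\log\log r$, while $d_0$ has order $\frac mk\log r$.
Also, $d_*$ increases with $r$ and decreases with $k$ and $t$, so an upper estimate of $r$ and lower estimates of $k$ and $t$ are enough to choose $d$.
We close with explicit forms of the two consequences drawn in \cite{R}.

\begin{corollary}
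\begin{enumerate}
\item[(a)] With $d=2\mu_0r\log\frac r\epsilon$, $\mathbf{EREI}$ recovers $\M$ with probability at least $1-\epsilon$ from at most $(m+n-r)r+2n\mu_0r\log\frac r\epsilon$ entries.
\item[(b)] Suppose that $kt\ge c\min(m,n)$ for some $c>0$, as happens when $\psi(\VV)\ge cn$. With $d=4mr/(kt)$, $\mathbf{EREI}$ recovers $\M$ with probability at least $1-e^{-r}$ from at most $(1+4/c)(m+n-r)r$ entries.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) A unit vector $x\in\UU$ with $k$ nonzero coordinates has a coordinate satisfying
$1/k\le x_i^2=\langle x,\mathcal{P}_\UU e_i\rangle^2\le\mu_0r/m$.
Thus $m/k\le\mu_0r$ and $d\ge d_0$.

(b) For $\epsilon=e^{-r}$ we have $d_*\le\frac{2m}{kt}(2r-1)\le d$, and $nd\le\frac4c\,r\max(m,n)\le\frac4c\,(m+n-r)r$.
\end{proof}

\end{document}
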